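# Dimension Limitations for Approximate Reconstruction with Inner Product Graph Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign rank limits the latent dimension in which an inner product decoder can reconstruct a graph without error. We prove limits that survive a constant fraction of errors. We give an explicit graph with $N$ nodes per side and $q\ge4$ edge weights on which recovering a fraction $2/q+\varepsilon$ of the weights requires dimension $2^{\Omega(\sqrt{\log N})}$. The embeddings and cutoffs may be arbitrary real numbers, and the exponent is optimal up to a factor $O(\sqrt{\log\log N})$. For the unweighted Hadamard graph, any constant advantage over guessing requires dimension $2^{\Omega(\log^{1/4}N)}$, unless the scores span a doubly exponential range. The proofs use a recent theorem of OpenAI on tensors placed in the plane.

## 1 Introduction

### 1.1 Background

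An inner product decoder scores a pair of nodes by a bilinear form in their latent vectors and compares the score with a cutoff. Lee, Zhang and Kondor (2024) showed that the plain decoder $\operatorname{sign}(\mathbf{ZZ}^\top)$ needs many dimensions even for stars. They removed that obstruction with learnable cutoffs and complex embeddings. We ask what limits remain for all such decoders when mistakes are allowed.

Section 2 formulates the problem and constructs low-rank reconstructions. Section 3 states the lower bounds. Section 4 deduces them from one correlation bound, which is proved in the appendix. Section 5 concludes.

### 1.2 Problem motivation

A trained decoder is judged by the fraction of node pairs it gets right. Sign rank says little about this fraction. The $N\times N$ Walsh–Hadamard matrix has sign rank at least $\sqrt N$ (Forster, 2002), yet rank $N^{o(1)}$ reproduces 99% of its entries (Alman and Williams, 2017).

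The difficulty for lower bounds is that a correct prediction only places a score in an interval. The score may be enormous, or extremely close to a cutoff, and the wrong scores are not constrained at all.

### 1.3 Notable related work

Let $H_n(x,y)=(-1)^{x\cdot y}$ for $x,y\in\{0,1\}^n$. Sign rank with errors was studied by Alman and Williams (2017) and by Kamath, Montasser and Srebro (2020). For a closely related notion, Bindua et al. (2026) prove the lower bound $\Omega(n)$ for $H_n$, which is logarithmic in the number of nodes.

Using tensor results of OpenAI, Cao, Qi and Wang (2026) and Kominers and Thaler (2026) showed that matching almost all *values* of $H_n$ requires rank $2^{\Omega(\sqrt n)}$.

The closest work is Wunderlich (2026). He considers an integer matrix of rank $r$ whose entries have absolute values in $[1,U]$. If it matches two thirds of the *signs* of $H_n$, then

$$\log(2+r)\log(2+U)=\Omega(\sqrt n).$$

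This gives nothing once the scores have $\sqrt n$ bits. He asks for a bound that does not depend on their size.

### 1.4 Our contributions

Our main result, Theorem 3.1, gives such a bound for weighted graphs, with a nearly optimal exponent. To our knowledge, it is the first superlogarithmic dimension bound for an explicit graph at constant error that assumes only that scores fall in the correct intervals.

For unweighted graphs, Theorem 3.2 replaces $\log U$ above by $\log r+\log\log U$. It also removes integrality and covers every constant advantage. We do not eliminate the dependence on $U$ in the unweighted case, so Wunderlich's question remains open as he posed it.

We follow Wunderlich's framework of tensor powers, multiplicity caps and reduction to the swap operator. The new steps are:

- an exact formula for reciprocals of arbitrary real scores;
- a simulation of adaptive tests at additive cost;
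- a reduction of the required modular precision from $n$ to $O(\sqrt n)$ bits per copy;
- the observation that bounded rational functions locate a score up to two intervals, wherever the cutoffs lie.

## 2 Low Rank Approximate Reconstructions

Logarithms are base two, and expectations are over uniform node pairs. Products and quotients of score matrices are entrywise. Rank is submultiplicative under such products. Hence a polynomial of degree $e$ in a matrix of rank $r$ has rank at most $(r+1)^e$.

**Definition 2.1.** A *decoder of dimension $r$ with $s$ intervals* consists of a real matrix $T$ of rank at most $r$ and a readout $\psi$ that is constant on each of $s$ intervals partitioning $\mathbb R$. Its *accuracy* on a weight matrix $W$ is $\Pr[\psi(T_{xy})=W_{xy}]$.

This covers the plain, cutoff, diagonal and complex decoders of Lee et al., with any encoder. Each has a score matrix of rank at most the number of real latent coordinates.

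Fix $k\ge1$ and put $q=2^k$. Our graph is bipartite, with $N=2^{kn}$ nodes on each side. Nodes $x=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_k)$, where $x_i,y_i\in\{0,1\}^n$, are joined with weight

$$W_{n,k}(x,y)=\sum_{i=1}^k2^{i-1}\,(x_i\cdot y_i \bmod 2)\in\{0,\dots,q-1\}.$$

Guessing has accuracy $1/q$. The following construction is the interpolation argument of Alman and Williams, in the block form of Kominers and Thaler.

**Proposition 2.2.** For fixed $k$ and $\varepsilon>0$, some decoder of dimension $2^{O(\sqrt{n\log n})}$ with $q$ intervals has accuracy at least $1-\varepsilon$ on $W_{n,k}$.

*Proof.* Split $n$ coordinates into $n'=O(n/\log n)$ blocks of length at most $\lceil\log n\rceil$. The number $S$ of blocks with odd inner product is a matrix of rank $O(n^2)$. By Chebyshev's inequality, $S$ lies in a fixed set of $O(\sqrt{n'})$ integers with probability at least $1-\varepsilon/k$. Interpolating parity on this set gives rank $n^{O(\sqrt{n'})}$. Add the $k$ resulting matrices with coefficients $2^{i-1}$, and let $\psi$ round to the nearest weight. ∎

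## 3 Lower Bounds for Approximate Graph Rank

**Theorem 3.1.** For every $k\ge2$, $s$ and $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. Every decoder with $s$ intervals and accuracy at least $2/q+\varepsilon$ on $W_{n,k}$ has dimension at least $2^{c\sqrt n}$.

With four weights, for instance, every fixed accuracy between 51% and 99% needs dimension between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt{n\log n})}$.

The threshold $2/q$ is vacuous for unweighted graphs. There we prove the following.

**Theorem 3.2.** For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. Let $T$ be a real matrix of rank $r$, and let $D\ge0$ be an integer. Suppose that

$$1\le|T_{xy}|\le2^{2^D}$$

for all but a fraction $c$ of the pairs. If $\operatorname{sign}(T)$ agrees with $H_n$ on at least a fraction $1/2+\varepsilon$ of the pairs, then

$$\log(r+1)\,\bigl(\log(r+1)+D\bigr)\ge c\sqrt n .$$

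The hypothesis concerns only the scores. The latent vectors may have unlimited precision, and rows and columns may first be rescaled by any positive factors.

## 4 Decoding with Ratio Trees

Let $\Omega=\{0,1\}^n\times\{0,1\}^n$.

**Definition 4.1.** A *ratio tree* of height $D$ and precision $\gamma$ on $\Omega_0\subseteq\Omega$ is a complete binary tree whose leaves have height $0$. Each node $\nu$ carries a set $\Omega_\nu$, possibly empty, and real matrices $P_\nu,Q_\nu$, with $Q_\nu$ nowhere zero on $\Omega_\nu$. We require:

1. The root carries $\Omega_0$, and the sets of the children $\nu0,\nu1$ partition $\Omega_\nu$.
2. If $\nu$ has height $j\ge1$, then $|P_\nu/Q_\nu-\mathbf 1_{\Omega_{\nu1}}|\le2^{-\gamma j^4}$ on $\Omega_\nu$.
3. If $\nu$ is a leaf, then $|P_\nu/Q_\nu|\le1$ on $\Omega_\nu$.

The *output* $R$ equals $P_\nu/Q_\nu$ on the set of each leaf $\nu$, and is zero outside $\Omega_0$. If $\rho_j\ge2$ bounds the ranks at height $j$, the *cost* is $\sum_{j=0}^D\log\rho_j$.

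A tree of height zero is simply a bounded quotient of two low-rank matrices.

**Theorem 4.2.** For every $\mu\in(0,1)$ there is $c_0>0$ such that the following holds for large $n$. If a ratio tree has $|\Omega_0|\ge(1-c_0)|\Omega|$, cost at most $c_0\sqrt n$ and precision at least $\sqrt n/c_0$, then $|\mathbb E[H_nR]|<\mu$.

The proof is in Appendix A. We now deduce both lower bounds.

### 4.1 Weighted graphs

*Proof of Theorem 3.1.* The matrix $T$ has finitely many values. We may therefore assume that $s\ge3$, that all intervals have positive length, and that no score is an endpoint.

For each bounded interval, let $u=u(z)$ be the increasing affine map that takes its endpoints to $\pm1$. Form the point

$$\left(\frac{2u}{1+u^2},\ \frac{1-u^2}{1+u^2}\right)$$

of the unit circle. Concatenating these points gives a map $\Phi:\mathbb R\to[-1,1]^{2(s-2)}$.

*Claim: the scores that $\Phi$ maps into any box of side $1/3$ lie in at most two intervals.*

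Suppose that three such scores $z_1<z_2<z_3$ lie in different intervals. The interval of $z_2$ is bounded, and its affine map gives $u_1<-1<u_2<1<u_3$. The second circle coordinate is positive at $u_2$ and negative at $u_1$ and $u_3$. It therefore lies in $[-1/3,0]$ at $u_1$ and $u_3$. The first coordinate is then at most $-\sqrt8/3$ at $u_1$ and at least $\sqrt8/3$ at $u_3$. These values do not fit in the box, which proves the claim.

Fix a continuous partition of unity $\beta_1,\dots,\beta_M$ on the cube, with each $\beta_i$ supported in a box of side $1/3$. This choice depends only on $s$. By the claim, there is a set $L_i$ of at most two weights that contains the decoder's prediction whenever $\beta_i(\Phi(T))>0$. With $W=W_{n,k}$,

$$\Pr[\psi(T)=W]\le\sum_{i=1}^M\sum_{a\in L_i}\mathbb E\bigl[\beta_i(\Phi(T))\,\mathbf 1_{W=a}\bigr].\tag{1}$$

Put $\mu=\varepsilon/(5M)$. Approximate each $\beta_i$ within $\mu$ by a Bernstein polynomial $p_i$, which takes values in $[0,1]$ on the cube. Then $R_i=p_i(\Phi(T))$ is a quotient of polynomials in $T$ with positive denominator. Their degrees are bounded by some $e=e(s,\varepsilon)$, whatever the cutoffs are. So their ranks are at most $(r+1)^e$.

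Suppose that $e\log(r+1)\le c_0\sqrt n$, with $c_0$ from Theorem 4.2. Let $\chi$ be a nontrivial character of the $k$ bits of $W$. Choose a block on which $\chi$ depends and fix all other blocks of $x$ and $y$. Then $\chi(W)$ becomes $\pm H_n$, and no rank increases. Theorem 4.2 at height zero, averaged over the fixed blocks, gives $|\mathbb E[R_i\chi(W)]|\le\mu$.

Expanding $\mathbf 1_{W=a}$ in characters now yields

$$\bigl|\mathbb E[\beta_i(\Phi(T))(\mathbf 1_{W=a}-1/q)]\bigr|\le2\mu .$$

Since $\sum_i\beta_i=1$, the right side of (1) is at most $2/q+4M\mu<2/q+\varepsilon$. Accuracy $2/q+\varepsilon$ therefore forces $e\log(r+1)>c_0\sqrt n$. ∎

### 4.2 Unweighted graphs

*Proof of Theorem 3.2.* We locate the magnitude of the score by binary search and then approximate its sign.

Take $c_0\le\varepsilon/2$ from Theorem 4.2 with $\mu=\varepsilon$. Put $d=\log(r+1)$, $g=\lceil16d/c_0^2\rceil$ and $L=C_1g$, where $C_1$ is a large integer depending only on $\varepsilon$. Choose $\theta$ uniformly in $[0,2^DL)$. On the pairs that satisfy the magnitude hypothesis, set

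$$f=\theta+\log|T|\in[0,2^{D+1}L).$$

Discard a pair if $f$ is within $gj^6$ of a multiple of $2^{j-1}L$ for some $1\le j\le D+1$. This has probability at most $\sum_j4gj^6/(2^jL)\le c_0/2$. For $c\le c_0/2$, we can thus fix $\theta$ so that the remaining set $\Omega_0$ has density at least $1-c_0$.

The tree has height $D+1$. Its nodes at height $j$ correspond to the dyadic intervals of length $2^jL$, and each carries the pairs of $\Omega_0$ whose value of $f$ lies in its interval. At an internal node with midpoint $m_\nu$, use

$$P_\nu=(2^{\theta-m_\nu}T)^{2e_j},\qquad Q_\nu=1+P_\nu,\qquad e_j=\left\lceil\frac{\sqrt n}{c_0gj^2}\right\rceil .$$

The quotient differs from the indicator of $f>m_\nu$ by at most $2^{-2e_jgj^6}\le2^{-j^4\sqrt n/c_0}$. The internal levels together cost at most

$$\sum_j2e_jd\le2d(D+1)+c_0\sqrt n/4 .$$

At a leaf, a positive multiple $z$ of $T$ satisfies $1\le|z|\le2^L$. Following Newman (1964), choose an even $v$ with $2\cdot3^{-v}\le\varepsilon/2$ and use

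$$\frac{\Psi(z)-\Psi(-z)}{\Psi(z)+\Psi(-z)},\qquad \Psi(z)=\prod_{i=0}^L(z+2^i)^v .$$

This is bounded by one because $\Psi\ge0$. For $1\le z\le2^L$, some $2^i$ is within a factor two of $z$, so $\Psi(-z)/\Psi(z)\le3^{-v}$. The quotient is odd, and hence is within $\varepsilon/2$ of $\operatorname{sign}(z)$. The leaves cost at most $v(L+1)d=O_\varepsilon(d^2)$.

If $d(d+D)<c\sqrt n$ for a small enough $c$, the total cost is at most $c_0\sqrt n$. But the output satisfies $\mathbb E[H_nR]\ge2\varepsilon-\varepsilon/2-c_0\ge\varepsilon$, contradicting Theorem 4.2. ∎

## 5 Conclusion

Cutoffs and complex embeddings do not make every structured graph low dimensional, even approximately. On $W_{n,k}$ with $k\ge2$, they need dimension $2^{n^{1/2+o(1)}}$ to exceed twice the accuracy of guessing by a constant, and this dimension suffices.

Two questions remain for unweighted graphs. One is whether scores spread over a doubly exponential range can help. The other is whether the exponent $n^{1/4}$ given by Theorem 3.2 can be raised to $\sqrt n$.

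## Appendix A Proof of Theorem 4.2

### A.1 The cited theorem

A *placed tensor* is a complex tensor whose legs sit at points of the Euclidean plane. A *wire* of dimension $d$ is the tensor $\sum_{i=1}^de_i\otimes e_i$, with its legs at two points. Membership of a matrix in $2^e\mathbb Z$ is meant entrywise.

The following is the only deep result we use without proof. We take it from Section 3 of Wunderlich (2026), where part 4 is applied with $B_1=B_2=6\ell$.

**Theorem A.1** (OpenAI, 2026, Part IV and Theorems 5.8 and 8.1). There is a function $\mathcal P$ from placed tensors to $\mathbb R\cup\{-\infty\}$ with these properties.

1. A wire of dimension $d$ and length $h$ has value $h\log d$. Also $\mathcal P(S\otimes S')\le\mathcal P(S)+\mathcal P(S')$.
2. Applying linear maps to the legs at individual points does not increase $\mathcal P$.
3. If $S_1,\dots,S_a$ have the same legs, whose convex hull has semiperimeter $\Delta>0$, then $\mathcal P(\sum_iS_i)\le\max_i\mathcal P(S_i)+\Delta\log a$.
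4. Let $Y$ be the operator that swaps two $\ell$-bit registers. Place its inputs at the top corners and its outputs at the bottom corners of a rectangle of height $3$ and width $0<w\le1$. Suppose that $Y=X+L+G$, with $X\in2^{-B_1}\mathbb Z$ and $G\in2^{B_2}\mathbb Z$ for positive integers $B_1,B_2$. If

$$\vartheta=\frac{B_2}{B_1+B_2}-\log\left(1+\frac{3\|L\|_F}{\|Y\|_F}\right)>0,$$

then $\mathcal P(X)\ge2\ell\sqrt{9+w^2}-(4\log3)/\vartheta$.

### A.2 Parameters

Choose an integer $a$ with $2^a\ge4/\mu^2$, and set

$$C=12(11+2a),\qquad K=2^{4C+1},\qquad c_0=\frac1{3K\sqrt C},$$

$$w=\sqrt{C/n},\qquad b=\lceil2\sqrt{Cn}\rceil .$$

Let $n$ be large in terms of $\mu$. Suppose that a tree as in Theorem 4.2 has $|\mathbb E[H_nR]|\ge\mu$. Negating its output if necessary, assume $\mu'=\mathbb E[H_nR]\ge\mu$.

Put $m=|\Omega|$. We let $t\to\infty$ through multiples of $6m$, with $n$ and the tree fixed. Constants in $O(\cdot)$ may depend on both. Put $\ell=nt$ and $\kappa=Kt/m$.

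A *word* $z\in\Omega^t$ is also a pair $(x,y)$ of $\ell$-bit strings, so functions of words are matrices. A word or subword is *balanced* if all its letters lie in $\Omega_0$ and none occurs more than $\kappa$ times. Let $F$ be the indicator of this property.

For a matrix $M$ on words, let $\operatorname{diag}(M)$ be the operator $|x,y\rangle\mapsto M_{xy}|x,y\rangle$. Cut the rectangle of Theorem A.1 into three rectangles of height one. Place $\operatorname{diag}(M)$ on each, with outputs below inputs, and let $\operatorname{ex}(M)$ be the largest of the three values of $\mathcal P-2\ell$. By part 3, a sum of $h$ matrices has $\operatorname{ex}$ at most $2\log h$ above the maximum for its summands.

### A.3 Networks and balanced words

The next two lemmas adapt Lemmas 5.2 and 4.1 of Wunderlich (2026).

**Lemma A.2.** Suppose that $g$ depends on $j$ positions of the word and is nonzero with probability at most $\delta$. If $V$ has rank at most $\rho$, then

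$$\operatorname{ex}(gV)\le w\log\rho+2Cj+\tfrac12\log\delta .$$

*Proof.* A horizontal wire of dimension $\rho$ lets the top corners insert the rank-one factors of $V$. The $t-j$ positions not read by $g$ travel vertically, at total value $2n(t-j)$.

The other positions travel to the point of the central axis at distance $1/4$ below the top. There we multiply by $g$ and send the index of a point of its support down a wire of length $1/2$. The lower end of this wire sends the labels to the bottom corners. These five wires have total value at most

$$4nj\sqrt{1/16+w^2/4}+\tfrac12(2nj+\log\delta)\le2nj+2njw^2+\tfrac12\log\delta .$$

Apply parts 1 and 2 of Theorem A.1, with $nw^2=C$. ∎

**Lemma A.3.** We can write $F=\sum_{I\subseteq[t]}g_I$, where $g_I$ depends only on the subword $z_I$ and

$$\Pr[g_I\ne0]\le2^m(2/K)^{|I|}.$$

Moreover, $\mu_t:=\mathbb E[H_\ell FR^{\otimes t}]\ge\mu^t/2$ for large $t$.

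*Proof.* Let $g_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}F(z_J)$. These functions sum to $F$, and $|g_I|\le2^{|I|}$.

Suppose a letter of $\Omega_0$ occurs between $1$ and $\kappa$ times in $z_I$. Adding or removing one of its positions never changes $F(z_J)$, so $g_I=0$. Hence, if $g_I\ne0$ and $|I|=j$, then $z_I$ uses at most $j/\kappa$ distinct letters of $\Omega_0$. A union bound over sets of letters gives

$$\Pr[g_I\ne0]\le2^m\left(1-\frac{|\Omega_0|}m+\frac j{Kt}\right)^j.\tag{2}$$

Since $c_0\le1/K$, this proves the first statement.

Because $R$ vanishes outside $\Omega_0$, we may compute $\mu_t$ with $\Omega$ in place of $\Omega_0$ in the definition of $F$. Then $g_\emptyset=1$, and $g_I=0$ for $0<|I|\le\kappa$. The positions outside $I$ contribute a factor $\mu'^{\,t-|I|}$. By (2) and $\binom tj\le(\mathrm et/j)^j$,

$$\left|\frac{\mu_t}{\mu'^{\,t}}-1\right|\le2^m\sum_{j>\kappa}\left(\frac{2\mathrm e}{K\mu}\right)^j\longrightarrow0 .\qquad∎$$

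### A.4 Reciprocals

**Lemma A.4.** Let $Q$ have rank at most $\rho$ and be nowhere zero on $S\subseteq\Omega$. For every $J\subseteq[t]$, some matrix of rank at most $(2\rho)^{\kappa|S|}$ equals $\prod_{i\in J}Q(z_i)^{-1}$ on every balanced word whose letters at the positions of $J$ lie in $S$.

*Proof.* We may assume $e=\kappa|S|-|J|\ge0$, since otherwise there is no such word. Consider the power series in $u$

$$\frac{\prod_{\omega\in S}(1-uQ(\omega))^\kappa}{\prod_{i\in J}(1-uQ(z_i))}.$$

On the words in question, the denominator divides the numerator. The quotient has degree $e$, and its leading coefficient is a fixed nonzero constant times $\prod_{i\in J}Q(z_i)^{-1}$.

On all words, the coefficient of $u^e$ is one fixed polynomial of degree at most $e$ in the values $Q(z_i)$. It has at most $\binom{e+|J|}{e}\le2^{\kappa|S|}$ monomials, each of rank at most $\rho^e$. ∎

The exponent is proportional to $|S|$. Reciprocals on disjoint sets therefore share a single budget $\kappa m=Kt$.

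### A.5 Simulating the tree modulo a power of two

Put $p=2^{8bt}$.

**Lemma A.5.** For large $t$ there is a matrix $V\in2^{-bt}\mathbb Z$ with two properties.

1. On balanced words, $V-R^{\otimes t}$ is within $2^{-bt/2}$ of $p\mathbb Z$.
2. We have $V=\sum_ggV_g$, with at most $2^{2t}$ summands. Each $g$ depends on at most $t/C$ positions, and each $V_g$ has rank at most $2^{t/w}$.

*Proof.* A *labeling* $\sigma$ assigns a leaf to each of the $t$ positions. Say that $z$ *follows $\sigma$ at height $j$* if every $z_i$ lies in the set of the height-$j$ ancestor of $\sigma_i$. A balanced word follows every labeling at height $D$, and exactly one at height $0$.

A *term* is a product $g(z)\,u(x)\,v(y)$. We call $g$ its *joint factor*.

**Step 1: the leaves.** Fix $\sigma$ and group the positions by leaf. Multiply the numerators, and apply Lemma A.4 to the denominators in each group. The result is a matrix $A_{\sigma,0}$ of rank at most $(2\rho_0)^{(K+1)t}$. It equals $R^{\otimes t}$ on balanced words that follow $\sigma$ at height $0$.

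**Step 2: the tests.** Let $j\ge1$. On the set of each node $\nu$ of height $j$, define $\delta_j=\mathbf 1_{\Omega_{\nu1}}-P_\nu/Q_\nu$. Put $\delta_j=0$ outside $\Omega_0$.

Suppose that $z$ follows $\sigma$ at height $j$. The indicator that it also follows $\sigma$ at height $j-1$ is

$$\prod_{i=1}^t\bigl(r_i(z_i)\pm\delta_j(z_i)\bigr).$$

Here $r_i$ is $P_\nu/Q_\nu$ or $(Q_\nu-P_\nu)/Q_\nu$, where $\nu$ is the height-$j$ ancestor of $\sigma_i$. This choice and the sign are determined by $\sigma$.

Expand the product, and keep the summands in which $\delta_j$ occurs on a set $I$ of at most $\lambda_jt$ positions, where

$$\lambda_j=\frac{10b}{\gamma j^4}\le\frac{10}{Kj^4}.$$

Since $|r_i|\le2$, the omitted summands total at most $4^t2^{-10bt}\le2^{-9bt}$. In each kept summand, replace the denominators using Lemma A.4, node by node. Call the resulting sum $A_{\sigma,j}$.

Thus $A_{\sigma,j}$ is within $2^{-9bt}$ of the indicator on balanced words that follow $\sigma$ at height $j$. Elsewhere it may be huge.

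For every $j\ge0$, the matrix $A_{\sigma,j}$ is a sum of at most $2^t(2\rho_j)^{(K+1)t}\le\rho_j^{(2K+3)t}$ terms. Their joint factors are $\prod_{i\in I}\delta_j(z_i)$, or $1$ when $j=0$. Fix rank-one decompositions of the finitely many matrices in the tree. The explicit formula in Lemma A.4 then bounds all factors of all terms by $2^{O(t)}$, uniformly in $\sigma$.

**Step 3: reduction modulo $p$.** We control the huge values by bit decomposition, a device familiar from lattice-based encryption (Brakerski et al., 2012). For a sum of terms whose factors are bounded by $2^{O(t)}$, define an operation $\operatorname{Red}$ as follows.

- Truncate each factor to $O(t)$ binary places, so that each term changes by at most $2^{-bt}$.
- Write each factor as its sign times its binary expansion, and multiply out. Each term becomes $O(t^3)$ terms, each a power of two times three factors with values in $\{0,\pm1\}$.
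- Delete the new terms whose power of two is at least $p$ or less than $2^{-bt}$.

The large deleted terms are multiples of $p$. If there are $h$ terms before deletion, then $\operatorname{Red}$ changes the sum by at most $2h\cdot2^{-bt}$ modulo $p$. Its output lies in $2^{-bt}\mathbb Z$ and is bounded by $hp$ on *every* word.

**Step 4: assembly.** Define

$$V_{\sigma,0}=\operatorname{Red}(A_{\sigma,0}),\qquad V_{\sigma,j}=\operatorname{Red}(A_{\sigma,j}V_{\sigma,j-1}),\qquad V=\sum_\sigma V_{\sigma,D}.$$

There are $2^{Dt}$ labelings, and $D\le c_0\sqrt n$ because every $\rho_j\ge2$. At every stage, the number of terms summed over all labelings is at most

$$2^{(2K+4)c_0\sqrt n\,t}\;t^{O(1)}\le2^{t/w}.\tag{3}$$

We claim the following for each balanced word that follows $\sigma$ at height $j$. Modulo $p$, and up to an error of $3(j+1)2^{t/w-bt}$, the value $V_{\sigma,j}$ is $R^{\otimes t}$ if the word follows $\sigma$ at height $0$, and is zero otherwise.

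For $j=0$ this follows from Steps 1 and 3. For $j\ge1$, replace $A_{\sigma,j}$ by the indicator that it approximates. This changes $A_{\sigma,j}V_{\sigma,j-1}$ by at most

$$2^{-9bt}\cdot2^{t/w}p=2^{t/w-bt}.$$

If the indicator is zero, so is the desired value. If it is one, the induction hypothesis applies. The final reduction adds an error of at most $2\cdot2^{t/w-bt}$, which proves the claim.

Now sum the claim over $\sigma$ at $j=D$. The total error is at most $3(D+1)2^{(D+1/w-b)t}$. Since $D\le1/w\le b/8$, this proves property 1.

For property 2, each joint factor in $V$ is a product, over $1\le j\le D$, of one signed binary digit of $\prod_{i\in I_j}\delta_j(z_i)$. It depends on at most $\sum_j\lambda_jt\le t/C$ positions. It is determined by the sets $I_j$ and the digit indices, independently of $\sigma$.

The binary entropy of $\lambda$ is at most $2\sqrt\lambda$, and $\sum_j2\sqrt{\lambda_j}\le1$. So there are at most $2^tt^{O(1)}\le2^{2t}$ distinct joint factors. Group the terms by joint factor and use (3). ∎

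Write $FV=\sum_{I,g}g_IgV_g$. By Lemmas A.2, A.3 and A.5, a summand with $|I|=j$ has

$$\operatorname{ex}\le t+2C(j+t/C)+\tfrac12\bigl(m-j\log(K/2)\bigr)=3t+m/2 .$$

There are at most $2^{3t}$ summands. Hence

$$\operatorname{ex}(FV)\le10t.\tag{4}$$

### A.6 From correlation to the Hadamard matrix

We use the signed translates of Alman and Williams (2017),

$$(S_{u,v}M)(x,y)=(-1)^{u\cdot y+v\cdot x+u\cdot v}M(x\oplus u,y\oplus v).$$

They act by invertible maps at the corners, so they preserve $\operatorname{ex}$. The average of all translates of $FR^{\otimes t}$ is $\mu_tH_\ell$.

Draw $h=2^{at}$ independent translates $S_i$. The entries of $FR^{\otimes t}/\mu_t$ are bounded by $2\mu^{-t}$. By Hoeffding's inequality, the average of its $h$ translates misses a given entry of $H_\ell$ by more than $2^{-t/2}$ with probability at most $2\exp(-2^t/8)$. We can therefore fix translates that succeed on all $4^\ell$ entries.

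Round $1/(h\mu_t)$ down to a multiple $\alpha$ of $2^{-(a+1)t}$, and put $M=\alpha\sum_iS_i(FV)$. For large $n$, Lemma A.5 and (4) give $M=M'+G_0$, where

$$\|M'-H_\ell\|_{\max}\le3\cdot2^{-t/2},\qquad M,M'\in2^{-2bt}\mathbb Z,\qquad G_0\in2^{7bt}\mathbb Z,\tag{5}$$

and

$$\operatorname{ex}(M)\le(10+2a)t.\tag{6}$$

### A.7 From the Hadamard matrix to the swap

In this subsection, products are operator products. Let $\mathcal H=2^{-\ell/2}H_\ell$ and define

$$U(A)=(I\otimes\mathcal H)\operatorname{diag}(A)(I\otimes\mathcal H),\qquad U'(A)=(\mathcal H\otimes I)\operatorname{diag}(A)(\mathcal H\otimes I).$$

The operator $U(H_\ell)$ adds the first register to the second modulo two, and $U'(H_\ell)$ adds the second to the first. Thus $Y=U(H_\ell)U'(H_\ell)U(H_\ell)$. Put

$$X_0=U(M)U'(M)U(M),\qquad \widehat Y=U(M')U'(M')U(M').$$

Stacking the three rectangles and using (6) gives

$$\mathcal P(X_0)\le6\ell+(30+6a)t.$$

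By (5), $\|\widehat Y-Y\|_F/\|Y\|_F\le\|\widehat Y-Y\|_{\rm op}=O(2^{-t/2})$. We also have

$$X_0-\widehat Y=U(G_0)U'(M')U(M')+U(M)U'(G_0)U(M')+U(M)U'(M)U(G_0).\tag{7}$$

The denominators of $\mathcal H$ would destroy the divisibility of (7). We remove most of them by a change of small rank. The factorization

$$H_1=\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&0\\0&-2\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}$$

gives $H_\ell=E^\top\Lambda E$. Here $E$ is an integer matrix, and $\Lambda$ is diagonal with entries $(-2)^{|u|}$, where $|u|$ is the Hamming weight of $u\in\{0,1\}^\ell$.

Define $\mathcal H'$ like $\mathcal H$, but with the entries of $\Lambda$ having $|u|<\ell/2-bt/3$ set to zero. Then $\mathcal H'\in2^{-bt/3}\mathbb Z$. By Hoeffding's inequality,

$$\operatorname{rank}(\mathcal H-\mathcal H')\le2^\ell\exp\left(-\frac{2b^2t}{9n}\right)\le2^{\ell-Ct}.$$

Each of the three products in (7) contains six copies of $\mathcal H$. Replace them all by $\mathcal H'$, and call the resulting sum $G$. By (5),

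$$G\in2^{7bt-4bt-2bt}\mathbb Z=2^{bt}\mathbb Z .$$

The remainder $Z=X_0-\widehat Y-G$ has rank at most $18\cdot2^{2\ell-Ct}$.

To bound $\mathcal P(Z)$, send both inputs to the point of the central axis at distance one below the top. Continue down a wire of length one and dimension $\operatorname{rank}Z$, and then send the outputs to the bottom corners. This gives

$$\mathcal P(Z)\le4\ell\sqrt{1+w^2/4}+2\ell-Ct+5\le6\ell-Ct/2+5\le6\ell .$$

Let $X=X_0-Z=\widehat Y+G$. By part 3 of Theorem A.1,

$$\mathcal P(X)\le6\ell+(30+6a)t+4.\tag{8}$$

On the other hand, $Y=X+(Y-\widehat Y)-G$, and $X\in2^{-(3\ell+6bt)}\mathbb Z$ by (5). Apply part 4 of Theorem A.1 with $B_1=3\ell+6bt$ and $B_2=bt$. As $t\to\infty$, the parameter $\vartheta$ tends to $b/(3n+7b)>0$. Therefore

$$\mathcal P(X)\ge2\ell\sqrt{9+w^2}-O(1)\ge6\ell+Ct/4-O(1)=6\ell+(33+6a)t-O(1).$$

This contradicts (8) for large $t$ and proves Theorem 4.2. ∎

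**Remark A.6.** Theorem 3.1 uses only trees of height zero. These have no tests, so we may take $p=2^{20\ell}$ and $\mathcal H'=\mathcal H$. Then $Z=0$, $X\in2^{-6\ell}\mathbb Z$ and $G\in2^{6\ell}\mathbb Z$. Thus Theorem 3.1 needs part 4 of Theorem A.1 only in the form stated as Lemma 3.1 of Wunderlich (2026).
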